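# A Short Proof of the 9/8 Bound for Natural Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed training requires machines to exchange long vectors, which are often compressed to save bandwidth. The *natural compression* operator $\mathcal C_{\rm nat}$ of Horváth et al. replaces each entry at random by one of the two adjacent signed powers of two. Their main theorem states that this operator is unbiased and inflates the second moment by a factor of at most $9/8$. The existing proofs known to us express a moment as a function of the input and then bound that function. We give a proof with *neither step*. The two possible outputs $a$ and $2a$ both differ from $4a/3$ by one third of their own size. Hence the variance is at most one ninth of the second moment, which is the required bound. The argument treats all coordinates and signs at once and identifies the cases of equality.

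## 1 Introduction

In data-parallel training, $n$ workers cooperate to solve

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x), \tag{1}$$

where $f_i$ is the loss on the data held by worker $i$. Each step of distributed stochastic gradient descent (SGD) requires every worker to transmit a vector in $\mathbb R^d$.

**Communication Reduction.** Unbiased random rounding shortens these messages at the price of extra variance (Alistarh et al., 2017). Horváth et al. (2019) proposed rounding to powers of two, so that only a sign and an exponent are sent. Their main theorem, Theorem 1 below, bounds the resulting growth of the second moment by $9/8$. Extensions to other rounding levels were given by Beznosikov et al. (2023) and Faghri et al. (2020). Ramezani-Kebrya et al. (2021) independently studied power-of-two levels for normalized vectors.

**Earlier Proofs.** Let $Y\in\{a,2a\}$ be the unbiased rounding of a positive number $t$. Horváth et al. use the rounding probabilities to obtain $\mathrm E\,Y^2=3at-2a^2$. They then divide by $t^2$, substitute $t=a\theta$, and maximize $(3\theta-2)/\theta^2$. Ramezani-Kebrya et al. (2023, Appendix D) perform the corresponding maximization for arbitrary levels.

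The scalar bound is also a special case of the classical Kantorovich and Pólya–Szegő inequalities. The shortest earlier route we know is that of Diaz and Metcalf (1963). It obtains $\mathrm E\,Y^2\le 3at-2a^2$ by expanding and averaging $(Y-a)(2a-Y)\ge0$, and then applies the AM–GM inequality in the form $3at\le 2a^2+\frac98t^2$. This avoids calculus but keeps both stages: one derives a formula in $a$ and $t$, and then proves an inequality for that formula.

**Summary of Contributions.**

- **A proof by choice of center.** We replace both stages by the observation that $|Y-\frac43a|=\frac13|Y|$ for either outcome. The only inequality used is that the mean minimizes mean squared distance. The rounding probabilities enter only through unbiasedness.
- **Equality cases and other grids.** The same line of proof shows exactly when $9/8$ is attained, and it applies to arbitrary positive rounding levels (Sec. 2).
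- **Consequences.** We give short derivations of the bounds for natural dithering, with a slightly stronger comparison to standard dithering (Sec. 3). The SGD guarantee is included for completeness (Sec. 4).

The ingredients are classical. The point $4a/3$ is the harmonic mean of $a$ and $2a$, and Pólya (1950) showed that the harmonic mean minimizes the worst relative error on an interval. Bounding a variance by moving the center is the textbook proof of Popoviciu's inequality, where the center is the midpoint. The link between optimal relative error and the Kantorovich constant also underlies the operator angle of Gustafson (2012). Our contribution is the use of these ideas to prove Theorem 1, which we have not seen in the compression literature.

## 2 Natural Compression

Throughout, $\|\cdot\|$ is the Euclidean norm. Every $t\neq0$ can be written uniquely as

$$t=a(t)\,(1+m(t)),\qquad a(t):=\operatorname{sign}(t)\,2^{\lfloor\log_2|t|\rfloor},\qquad 0\le m(t)<1.$$

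We set $a(0)=m(0)=0$. The next definition is that of Horváth et al. in this notation.

**Definition 1 (Natural compression).** The random variable $\mathcal C_{\rm nat}(t)$ equals $2a(t)$ with probability $m(t)$, and $a(t)$ otherwise. On vectors, $\mathcal C_{\rm nat}$ and $a$ act entrywise.

**Definition 2 (Compression operators).** For a random map $\mathcal C:\mathbb R^d\to\mathbb R^d$ and $\omega\ge0$, we write $\mathcal C\in\mathbb B(\omega)$ if

$$\mathrm E\,\mathcal C(x)=x\quad\text{and}\quad \mathrm E\|\mathcal C(x)\|^2\le(1+\omega)\|x\|^2\qquad\text{for all }x\in\mathbb R^d.$$

Given the first condition, the second is equivalent to $\mathrm E\|\mathcal C(x)-x\|^2\le\omega\|x\|^2$.

**Theorem 1 (Horváth et al., 2019).** $\mathcal C_{\rm nat}\in\mathbb B(1/8)$.

**Where $9/8$ comes from.** Every possible output $Y=\mathcal C_{\rm nat}(x)$ lies at distance exactly $\frac13\|Y\|$ from the deterministic point $h=\frac43a(x)$. So the variance accounts for at most $1/9$ of the second moment, and the squared mean accounts for at least $8/9$. Appendix A.1 writes this out in full.

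**The constant is attained.** The only loss in the proof is the term $\|x-h\|^2$, which is dropped when the center moves from $x$ to $h$. Keeping it gives

$$\mathrm E\|\mathcal C_{\rm nat}(x)\|^2=\tfrac98\left(\|x\|^2-\|x-h\|^2\right).$$

Thus equality holds exactly when every nonzero entry of $x$ has the form $\pm\frac43\,2^k$ with $k\in\mathbb Z$.

**Other grids.** Let $Y$ be any random variable with values in $[a,b]$, where $0<a<b$. Put $h=\frac{2ab}{a+b}$ and $\rho=\frac{b-a}{b+a}$. Then $h/Y\in[1-\rho,1+\rho]$, so $\operatorname{Var}Y\le\mathrm E(Y-h)^2\le\rho^2\,\mathrm E\,Y^2$. Therefore

$$\mathrm E\,Y^2\le\frac{(\mathrm E\,Y)^2}{1-\rho^2}=\frac{(a+b)^2}{4ab}\,(\mathrm E\,Y)^2.$$

Applied entrywise, this is the bound of Beznosikov et al. (2023) for general unbiased rounding.

## 3 Natural Dithering

Dithering first normalizes the vector and then rounds to finitely many levels. Fix $1\le p\le\infty$ and an integer $s\ge1$.

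**Definition 3 (Dithering).** Take a finite set of levels in $[0,1]$ that contains $0$ and $1$. Let $\xi(y)$ be the unbiased random rounding of $y\in[0,1]$ to the adjacent levels, with $\xi(y)=y$ if $y$ is a level. The associated operator maps $0$ to $0$, and maps $x\ne0$ to the vector with entries

$$\|x\|_p\,\operatorname{sign}(x_i)\,\xi\big(|x_i|/\|x\|_p\big).$$

*Natural dithering* $\mathcal D_{\rm nat}^{p,s}$ has levels $0,2^{1-s},2^{2-s},\dots,1$. *Standard dithering* $\mathcal D_{\rm sta}^{p,u}$ has levels $0,\frac1u,\frac2u,\dots,1$.

**Theorem 2 (Horváth et al., 2019).** Let $r=\min\{p,2\}$ and $\tau=d^{1/r}2^{1-s}$. Then $\mathcal D_{\rm nat}^{p,s}\in\mathbb B\big(\frac18+\min\{\tau,\tau^2\}\big)$.

The next result says that $s$ geometric levels do nearly as well as $2^{s-1}$ uniform ones.

**Theorem 3.** Let $u=2^{s-1}$. If $\mathcal D_{\rm sta}^{p,u}\in\mathbb B(\omega)$, then $\mathcal D_{\rm nat}^{p,s}\in\mathbb B(\omega+\frac18)$.

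Horváth et al. obtain $\frac98\omega+\frac18$ by representing natural dithering as two successive roundings. Comparing variances entry by entry makes that representation unnecessary and removes the factor $\frac98$ in front of $\omega$.

## 4 Distributed SGD

The constants above enter the convergence rate of SGD with compression at both the workers and the master:

$$x^{k+1}=x^k-\frac\eta n\,\mathcal C_M\Big(\sum_{i=1}^n\mathcal C_{W_i}\big(g_i(x^k)\big)\Big).$$

Here $\mathcal C_M\in\mathbb B(\omega_M)$, $\mathcal C_{W_i}\in\mathbb B(\omega_{W_i})$ and $\omega_W:=\max_i\omega_{W_i}$. Every call to a stochastic gradient or a compressor uses fresh, independent randomness.

Assume that $f$ in (1) has an $L$-Lipschitz gradient and a minimizer $x^\star$, and that for all $x$,

$$\mathrm E\,g_i(x)=\nabla f_i(x),\qquad \mathrm E\|g_i(x)-\nabla f_i(x)\|^2\le\sigma_i^2,\qquad\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta_i^2.$$

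Let $\sigma^2$ and $\zeta^2$ be the averages of the $\sigma_i^2$ and the $\zeta_i^2$. Put $\Delta=f(x^0)-f(x^\star)$ and

$$\alpha=\frac{1+\omega_M}{n}\big((1+\omega_W)\sigma^2+\omega_W\zeta^2\big),\qquad\beta=(1+\omega_M)\Big(1+\frac{\omega_W}n\Big).$$

**Theorem 4 (Horváth et al., 2019).** Let $0<\eta<2/(\beta L)$, and let $J$ be uniform on $\{0,\dots,T-1\}$ and independent of the iterates. Then

$$\mathrm E\|\nabla f(x^J)\|^2\le\frac{2\Delta/(\eta T)+\alpha L\eta}{2-\beta L\eta}. \tag{2}$$

For $\varepsilon>0$, the right side is at most $\varepsilon$ if $\eta=\frac{\varepsilon}{L(\alpha+\varepsilon\beta)}$ and $T\ge2L\Delta(\alpha+\varepsilon\beta)/\varepsilon^2$.

By Theorem 1, natural compression in both directions multiplies this iteration bound by at most $(9/8)^2$. The proof in Appendix B condenses the original one, and we claim no new idea for it.

## 5 Conclusions

The earlier proofs of Theorem 1 were already elementary. Centering at the harmonic mean removes the calculation they share and explains the constant: $9/8=1/(1-\rho^2)$, where $\rho=1/3$ is the relative distance from either outcome to that center.

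# Appendix

## A Details and Proofs for Sections 2 and 3

### A.1 Proof of Theorem 1

Fix $x$, and write $Y=\mathcal C_{\rm nat}(x)$, $a=a(x)$ and $h=\frac43a$. Then $\mathrm E\,Y_i=a_i(1+m(x_i))=x_i$.

Whether $Y_i=a_i$ or $Y_i=2a_i$, we have $|Y_i-h_i|=\frac13|Y_i|$. Since the mean minimizes mean squared distance (explicitly, $\mathrm E\|Y-h\|^2=\mathrm E\|Y-x\|^2+\|x-h\|^2$),

$$\mathrm E\|Y\|^2-\|x\|^2=\mathrm E\|Y-x\|^2\le\mathrm E\|Y-h\|^2=\tfrac19\,\mathrm E\|Y\|^2.$$

Hence $\mathrm E\|Y\|^2\le\frac98\|x\|^2$. ∎

### A.2 Proof of Theorem 2

Unbiasedness holds by definition. Fix $x\ne0$ and $\lambda\ge\frac98$, and put $Y=\mathcal D_{\rm nat}^{p,s}(x)$ and $\delta=2^{1-s}\|x\|_p$.

If $|x_i|\ge\delta$, then $\xi$ acts on $|x_i|/\|x\|_p$ as $\mathcal C_{\rm nat}$ does, so $\mathrm E\,Y_i^2\le\lambda x_i^2$ by Theorem 1. Otherwise $|Y_i|\in\{0,\delta\}$ has mean $|x_i|$, so

$$\mathrm E\,Y_i^2=\delta|x_i|\le\lambda x_i^2+\frac{\delta^2}{4\lambda}.$$

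The norm comparison $\|x\|_p\le d^{1/r-1/2}\|x\|$ gives $d\delta^2\le\tau^2\|x\|^2$. Summing over $i$, we get

$$\mathrm E\|Y\|^2\le\Big(\lambda+\frac{\tau^2}{4\lambda}\Big)\|x\|^2.$$

For $\lambda=\frac98$ the factor is at most $\frac98+\tau^2$. For $\lambda=\frac98+\frac\tau2$ it is at most $\frac98+\tau$. ∎

### A.3 Proof of Theorem 3

Keep the notation of A.2, and let $Z=\mathcal D_{\rm sta}^{p,u}(x)$. Both operators have smallest positive level $2^{1-s}$, so $Y_i$ and $Z_i$ have the same law when $|x_i|<\delta$. For all other $i$, Theorem 1 gives $\operatorname{Var}Y_i\le x_i^2/8$. Therefore

$$\mathrm E\|Y-x\|^2\le\mathrm E\|Z-x\|^2+\tfrac18\|x\|^2\le\big(\omega+\tfrac18\big)\|x\|^2.\qquad∎$$

## B Details and Proofs for Section 4

### B.1 Proof of Theorem 4

Condition on $x^k=x$. The vectors $G_i=\mathcal C_{W_i}(g_i(x))$ are independent. Conditioning further on $g_i(x)$ shows that

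$$\mathrm E\,G_i=\nabla f_i(x),\qquad\mathrm E\|G_i\|^2\le(1+\omega_W)\big(\sigma_i^2+\|\nabla f_i(x)\|^2\big).$$

Since $\nabla f$ is the average of the $\nabla f_i$, we also have $\frac1n\sum_i\|\nabla f_i(x)\|^2\le\|\nabla f(x)\|^2+\zeta^2$.

The direction $v=\frac1n\mathcal C_M(\sum_iG_i)$ has mean $\nabla f(x)$. Variances of independent vectors add, so

$$\mathrm E\|v\|^2\le(1+\omega_M)\Big(\|\nabla f(x)\|^2+\frac1{n^2}\sum_i\big(\mathrm E\|G_i\|^2-\|\nabla f_i(x)\|^2\big)\Big)\le\alpha+\beta\|\nabla f(x)\|^2.$$

Smoothness gives $f(x-\eta v)\le f(x)-\eta\langle\nabla f(x),v\rangle+\frac{L\eta^2}2\|v\|^2$. Taking full expectations,

$$\mathrm E f(x^{k+1})\le\mathrm E f(x^k)-\frac\eta2(2-\beta L\eta)\,\mathrm E\|\nabla f(x^k)\|^2+\frac{\alpha L\eta^2}2.$$

Summing over $k<T$ and using $f(x^T)\ge f(x^\star)$ yields (2).

For the stated $\eta$ and $T$, we have $\eta\le1/(\beta L)$, $2\Delta/(\eta T)\le\varepsilon$ and $\alpha L\eta=\varepsilon(1-\beta L\eta)$. The numerator in (2) is therefore at most $\varepsilon(2-\beta L\eta)$. ∎
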